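# On the Gap to Optimality of Secret Key Agreement via Omniscience for Generic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication for omniscience achieves the multiterminal secrecy capacity, but it may use more public discussion than necessary. We ask how much more it uses for a typical source. For Lebesgue-almost every distribution on given finite alphabets, we prove a single-letter lower bound on the required discussion rate in which a graph entropy replaces the Wyner common information. Suppose there are no helpers or silent users. For almost every source whose fundamental partition is into singletons, the excess is then at most the logarithm of the largest alphabet size, whatever the number of users. This constant is best possible. If one alphabet is larger than the others, the bound is exact almost everywhere on an open set of sources. The words "almost every" cannot be dropped: for a noisy parity source the excess grows linearly with the number of users, and so the required rate is discontinuous. The proof combines analytic continuation, Kronecker's approximation theorem and the polynomial Freiman–Ruzsa theorem.

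## I. Introduction

In the secret key agreement problem of Csiszár and Narayan [1], $m$ users observe correlated memoryless sources and discuss in public to agree on a key. The largest key rate is the *secrecy capacity* $C_S$. The least discussion rate that attains it is the *communication complexity* $R_S$. The users can attain $C_S$ by first recovering the entire source, so $R_S$ is at most the smallest rate $R_{CO}$ of communication for omniscience.

For two users, Tyagi [2] characterized $R_S$ using an unbounded number of auxiliary variables; see also Liu, Cuff and Verdú [3]. Multi-letter lower bounds for more users were given in [4]. Chan, Mukherjee, Kashyap and Zhou [5] derived a single-letter lower bound from the Wyner common information. It gave them a sufficient condition for $R_S=R_{CO}$, which they showed to be necessary for hypergraphical sources. Chan [6] later found a general converse that determines $R_S$ for all hypergraphical sources. One-shot linear schemes for finite linear sources were treated in [7].

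These multiterminal results say little about noisy sources. The condition of [5] never holds for a source with full support. The bounds of [5] and [6] never exceed the entropy of a hidden variable that makes the users independent, while $R_{CO}$ can grow linearly in $m$. We therefore ask a quantitative question: *how large is $R_{CO}-R_S$ for a typical source?* Our contributions are as follows, with no helpers or silent users unless stated.

1. We prove a single-letter lower bound on $R_S$ under an explicit arithmetic condition that almost every source satisfies. It extends to the scenarios with helpers and silent users covered by the general bound of [5].
2. Under this condition, if the fundamental partition is into singletons, then $0<R_{CO}-R_S\le\log q$, where $q$ is the largest alphabet size. Both hypotheses hold for a uniformly random distribution on $[q]^m$ with probability tending to one as $m$ grows.
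3. For every $m$, we determine $R_S$ exactly on a set of sources of positive measure, provided one alphabet is larger than the others.
4. We give a source with full support and singleton fundamental partition whose gap is linear in $m$.

The analytic part of the proof turns near-independence of the users into a lower bound on the discrepancy of the inner product. Passing from discrepancy to orthogonality by the polynomial Freiman–Ruzsa theorem [8] is the approximate duality method of Ben-Sasson and Ron-Zewi [9]. The version we need says that spread distributions mix under addition, and a theorem of this kind over $\mathbb F_2$ appears in [10]. We include a proof over $\mathbb F_p$ and claim no novelty for that step. The sensitivity to arithmetic is reminiscent of the degrees of freedom of interference channels [11].

Section II gives two motivating examples and Section III formulates the problem. Section IV states the results without helpers or silent users. Section V gives the underlying entropy inequality and the general bound. Section VI discusses limitations. The proofs are in the appendices.

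## II. Motivation

Logarithms are to base 2, $h$ is the binary entropy function, and $0<\theta<1/2$.

**Example 2.1 (noisy copies).** User $i$ observes $Z_i=X\oplus N_i$, where $X$ is a fair bit and the $N_i$ are independent Bernoulli($\theta$) bits. The users are independent given $X$, so the lower bounds of [5] and [6] are at most one bit. Omniscience costs at least $mh(\theta)$. We will show that $R_S\ge mh(\theta)-1$ for every transcendental $\theta$.

**Example 2.2 (noisy parity).** The users observe bits whose sum modulo 2 is Bernoulli($\theta$), and which are uniform given that sum. Take two samples, and suppose that everyone learns each user's sum of its two bits modulo 2. If the two samples turn out to have different parities, the users' remaining bits are independent. All $m$ of them can be discarded without losing any key.

The saving in Example 2.2 comes from an exact cancellation: the parities $(0,1)$ and $(1,0)$ are equally likely. We will see that almost every small perturbation of the source reduces the saving to at most one bit.

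## III. Problem Formulation

We use the model of [5]. Let $V=[m]=\{1,\dots,m\}$ with $m\ge2$. The source $Z_V=(Z_i\mid i\in V)$ has finite alphabets $\mathcal Z_i$ of size at least two, and $q:=\max_i|\mathcal Z_i|$.

User $i$ holds $\tilde Z_i=(U_i,Z_i^n)$, where $Z_V^n$ is i.i.d. and the private randomizations $U_i$ are independent of each other and of the source. The discussion $F$ is a finite sequence of broadcasts. Each is a function of the sender's $\tilde Z_i$ and the earlier broadcasts. User $i$ then computes an estimate $K_i$ of the key $K$ from $(\tilde Z_i,F)$. Writing $\mathcal K$ and $\mathcal F$ for the finite ranges of $K$ and $F$, we require
$$\Pr(\exists i:K_i\ne K)\to0,\qquad \log|\mathcal K|-H(K|F)=o(n).$$

The capacity $C_S$ is the largest value of $\liminf\frac1n\log|\mathcal K|$. The communication complexity $R_S$ is the infimum of $\limsup\frac1n\log|\mathcal F|$ over schemes that achieve $C_S$. By [1],
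$$C_S=H(Z_V)-R_{CO},$$
$$R_{CO}=\min\{r(V)\mid r(B)\ge H(Z_B|Z_{V\setminus B})\ \ \forall B\subsetneq V\},\tag{3.1}$$
where $r(B)=\sum_{i\in B}r_i$. "Almost every" refers to Lebesgue measure on the simplex of distributions on the given alphabets.

## IV. With No Helpers or Silent Users

### A. Preliminaries on Partitions, Lines and Resonance

The capacity equals the multivariate mutual information [12], [13]:
$$C_S=\min_{\mathcal P}\frac{\sum_{C\in\mathcal P}H(Z_C)-H(Z_V)}{|\mathcal P|-1}.\tag{4.1}$$
The minimum is over partitions of $V$ into at least two parts. There is a unique finest minimizer $\mathcal P^*$, the *fundamental partition* [13].

The next two definitions concern a random tuple $X=(X_0,X_1,\dots,X_k)$ with distribution $P$ on a finite product set $\mathcal X$. The coordinate $X_0$ is constant except in Section V. A *line in direction $i\in[k]$* is a subset of $\mathcal X$ obtained by fixing every coordinate other than $i$.

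**Definition 4.1.** The *line entropy* $\Delta(X)$ is the maximum of $H(X|W)$ over random lines $W$ that contain $X$ with probability one. The direction of $W$ may be random.

Equivalently, $H(X)-\Delta(X)$ is Körner's entropy [14] of the graph joining tuples that lie on no common line. Computing it is a finite convex program.

**Definition 4.2.** The tuple $X$ is *non-resonant* if $P>0$ on $\mathcal X$ and the symbols of each of $X_1,\dots,X_k$ can be labelled by distinct non-negative integers so that the following holds. For all $1\le i<j\le k$ and every $g:\mathcal X\to\mathbb Z$ that sums to zero on each line in direction $i$ or $j$,
$$\sum_xg(x)\ln P(x)=0\quad\Longrightarrow\quad\sum_xg(x)\,x_ix_j=0.\tag{4.2}$$

**Proposition 4.1.** *Almost every distribution on $\mathcal X$ is non-resonant.*

*Proof.* Each $g$ in the definition has total sum zero. If $g\neq0$, the premise of (4.2) therefore defines a hyperplane in the coordinates $\ln(P(x)/P(x^\circ))$, $x\ne x^\circ$, for any fixed $x^\circ$. There are countably many $g$. ∎

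Write $Z_{\mathcal P}$ for the tuple $(Z_C\mid C\in\mathcal P)$. Since there are finitely many partitions, $Z_{\mathcal P^*}$ is non-resonant for almost every source.

### B. Main Results

**Theorem 4.1.** *If $Z_{\mathcal P^*}$ is non-resonant, then*
$$R_S\ \ge\ R_{CO}-\Delta(Z_{\mathcal P^*})\ \ge\ R_{CO}-\max_{C\in\mathcal P^*}\sum_{i\in C}\log|\mathcal Z_i|.\tag{4.3}$$

*Proof.* See Appendix A-1. ∎

The bound of [5, Theorem 4.1] can be written as $R_{CO}-\max H(Z_V|W)$, where $W$ ranges over all variables that make the parts of $\mathcal P^*$ conditionally independent. A random line is one such variable, so (4.3) is at least as strong whenever it applies.

In the other direction, we use an elementary extension of the one-way scheme for two users.

**Proposition 4.2.** *For every source and every $j\in V$, we have $R_S\le R_{CO}-H(Z_j|Z_{V\setminus\{j\}})$.*

*Proof.* See Appendix A-2. ∎

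**Theorem 4.2.** *Suppose $\mathcal P^*$ is the partition into singletons and $Z_V$ is non-resonant. Then*
$$0<\max_jH(Z_j|Z_{V\setminus\{j\}})\ \le\ R_{CO}-R_S\ \le\ \log q.\tag{4.4}$$
*If, for some $j$, the function $w(z):=P(z_j|z_{V\setminus\{j\}})$ sums to at most one on every line, then*
$$R_S=H(Z_{V\setminus\{j\}})-C_S.\tag{4.5}$$

*Proof.* Theorem 4.1, Proposition 4.2 and full support give (4.4). Under the further assumption, Gibbs' inequality on each line gives
$$H(Z_V|W)\le \mathbb E\log\frac1{w(Z_V)}=H(Z_j|Z_{V\setminus\{j\}})$$
for every random line $W$ containing $Z_V$. The two bounds on $R_S$ then meet. ∎

**Corollary 4.1.** *For any alphabets, $\log q$ in (4.4) cannot be replaced by a smaller constant. If $|\mathcal Z_j|>|\mathcal Z_i|$ for all $i\ne j$, then (4.5) holds almost everywhere on a non-empty open set of sources.*

*Proof.* Take $P(z)\propto1+\epsilon\prod_i\psi_i(z_i)$, where each $\psi_i$ is non-zero and sums to zero. Every proper subset of users has a uniform marginal, so the numerator in (4.1) is the same positive number for every $\mathcal P$. The singleton partition is thus the unique minimizer, and it remains so on a neighbourhood of $P$.

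As $\epsilon\to0$, we have $w\to1/|\mathcal Z_j|$ and $H(Z_j|Z_{V\setminus\{j\}})\to\log|\mathcal Z_j|$. The sum of $w$ on a line in direction $j$ is always one. On a line in direction $i\ne j$ it tends to $|\mathcal Z_i|/|\mathcal Z_j|$. Both claims now follow from Proposition 4.1 and Theorem 4.2. ∎

### C. Results for Particular Sources

**Proposition 4.3.** *Fix $q\ge2$ and draw the distribution of $Z_V$ uniformly from the simplex on $[q]^m$. With probability tending to one as $m\to\infty$, $\mathcal P^*$ is the partition into singletons and*
$$\log q-0.61\le R_{CO}-R_S\le\log q.$$

**Proposition 4.4.**

(i) *For Example 2.1 with transcendental $\theta$, we have $R_{CO}-R_S\le1$ and $|R_S-mh(\theta)|\le1$.*

(ii) *Let $P(z)\propto\exp(\sum_{i<j}J_{ij}z_iz_j+\sum_iJ_iz_i)$ on $\{0,1\}^m$, with every $J_{ij}\ne0$. If $\mathcal P^*$ is the partition into singletons, and in particular if $P$ is exchangeable, then $R_{CO}-R_S\le1$.*

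*Proofs.* See Appendices A-3 and A-4. ∎

## V. General Lower Bound

### A. An Inequality for Rectangular Variables

For $X=(X_0,\dots,X_k)$ as above, write
$$T(X|L):=\sum_{i=1}^kH(X_i|L)-H(X_1,\dots,X_k|L)$$
for the conditional total correlation. Let $X^n$ consist of $n$ i.i.d. samples. A finite-valued $L$ is *rectangular* if
$$\Pr(L=\ell\mid X^n=x^n)=\prod_{i=0}^ka_i(\ell,x_i^n)$$
for some non-negative functions $a_i$. Transcripts of public discussions have this form.

**Theorem 5.1.** *Let $X$ be non-resonant and $\epsilon>0$. There is a constant $c=c(P,\epsilon)$ such that, for every $n$ and every rectangular $L$ that determines $X_0^n$,*
$$H(X^n|L)\le n\big(\Delta(X)+\epsilon\big)+c\,\big(1+T(X^n|L)\big).$$

The proof, in Appendix B-4, rests on three lemmas. We identify symbols with their labels, and regard sequences as vectors in $\mathbb F_p^n$ for a prime $p$ larger than all labels. With $\omega=e^{2\pi\mathrm i/p}$, the *discrepancy* of distributions $\nu,\nu'$ on $\mathbb F_p^n$ is
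$$\operatorname{disc}(\nu,\nu'):=\max_{|v|,|v'|\le1}\Big|\sum_{x,y}\nu(x)\nu'(y)\,v(x)v'(y)\,\omega^{\langle x,y\rangle}\Big|,$$
where $v,v'$ are complex-valued functions.

The first lemma says that near-independence forces large discrepancy for every pair of coordinates.

**Lemma 5.1.** *Let $X$ be non-resonant and $\delta>0$. There is $c_2=c_2(P,p,\delta)$ with the following property for every $n$. Let $\nu=\nu_0\times\dots\times\nu_k$ and $\mu$ be distributions on $\mathcal X^n$ with*
$$\mu(x^n)=\nu(x^n)P^n(x^n)\prod_{i=0}^k\beta_i(x_i^n)$$
*for some positive functions $\beta_i$. Then, for distinct $i,j\in[k]$,*
$$-\log\operatorname{disc}(\nu_i,\nu_j)\le\delta n+c_2D(\mu\|\nu).$$

The second turns large discrepancy into near-orthogonality. Call $\nu$ *$\eta$-spread* in an affine subspace $\mathcal A$ if $\nu(\mathcal A)=1$ and $\nu(\mathcal B)\le(|\mathcal B|/|\mathcal A|)^\eta$ for every affine subspace $\mathcal B\subseteq\mathcal A$. For subspaces $E,E'\subseteq\mathbb F_p^n$, let $\operatorname{rk}(E,E')$ be the rank of the inner product restricted to $E\times E'$.

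**Lemma 5.2.** *Let $0<\eta\le1$.*

(i) *Every random vector $Y$ in $\mathbb F_p^n$ has a function $M$ with $H(M)\le\eta n\log p+2$ such that, given each value of $M$, the distribution of $Y$ is $\eta$-spread in some affine subspace.*

(ii) *There is $c_1=c_1(p,\eta)$ such that, if $\nu,\nu'$ are $\eta$-spread in cosets of $E,E'$, then*
$$\operatorname{rk}(E,E')\le c_1\big(1-\log\operatorname{disc}(\nu,\nu')\big).$$

The third says that nearly orthogonal vectors must divide the $n$ positions among themselves.

**Lemma 5.3.** *For integers $k,b\ge2$ and $\epsilon>0$, there are a prime $p>b$ and a constant $c_0$ with the following property for every $n$. For $i\in[k]$, let $Y_i$ be a random vector in $\{0,\dots,b-1\}^n$ that lies, modulo $p$, in a fixed coset of a subspace $E_i$. Then*
$$\sum_iH(Y_i)\le\sum_{t=1}^n\max_iH(Y_{it})+\epsilon n+c_0\sum_{i\ne j}\operatorname{rk}(E_i,E_j).$$

*Proofs.* See Appendices B-1 to B-3. ∎

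### B. With Helpers and Silent Users

In the general scenario of [5], only the active users $A\subseteq V$ must recover the key. The users in $S\subsetneq A$ are silent, and the wiretapper also sees the sources of the untrusted helpers $D\subseteq V\setminus A$.

We keep the hypothesis of [5, Theorem 6.1], namely
$$C_S=H(Z_U|Z_D)-\sum_B\lambda(B)H(Z_B|Z_{U\setminus B},Z_D).\tag{5.1}$$
Here $V\setminus(D\cup S)\subseteq U\subseteq V\setminus D$, and $\lambda$ is a fractional partition of $U$ supported on non-empty sets $B\not\supseteq A\cap U$. Let $\mathcal P$ be the coarsest partition of $U$ for which every set in the support of $\lambda$ is a union of parts.

**Theorem 5.2.** *Assume (5.1), and let $X=(Z_D,Z_{\mathcal P})$ with $X_0=Z_D$. If $X$ is non-resonant, as it is for almost every source, then*
$$R_S\ge H(Z_U|Z_D)-\Delta(X)-C_S.$$

*Proof.* See Appendix B-5. ∎

## VI. Challenges

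### A. Limitation

Non-resonance cannot be replaced by full support together with conditional dependence of every pair of users given each value of the rest. Example 2.2 has both properties.

**Theorem 6.1.** *For Example 2.2, $\mathcal P^*$ is the partition into singletons and*
$$R_{CO}-R_S\ge m\theta(1-\theta).$$
*For almost every source in a neighbourhood of it, $R_{CO}-R_S\le1$. Hence $R_S$ is discontinuous at this source whenever $m\theta(1-\theta)>1$.*

*Proof.* See Appendix C. ∎

### B. Potential Improvements

We have not determined $R_S$ for almost every source. When the condition for (4.5) fails, our bounds on the gap are $\max_jH(Z_j|Z_{V\setminus\{j\}})$ and $\Delta(Z_{\mathcal P^*})$, and they need not meet. Theorem 5.1 uses only the rectangular form of a transcript, so the order in which messages are sent may yield further constraints.

Theorem 4.1 also treats each part of $\mathcal P^*$ as a single user. When the parts are large, a sharper bound would have to account for the discussion inside them.

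## Appendix A: Proofs for Section IV

### 1. Proof of Theorem 4.1

Let $X=Z_{\mathcal P^*}$ and $k=|\mathcal P^*|$. Take a capacity-achieving scheme, and pass to a subsequence along which $\log|\mathcal K|=nC_S+o(n)$.

Put $L=(F,K_1)$. The event $\{L=\ell\}$ is an intersection of events that each depend on one $\tilde Z_i$. The private randomizations are independent, so $L$ is rectangular.

Write $\tilde X=(\tilde Z_C\mid C\in\mathcal P^*)$. By (4.1), $T(\tilde X)=n(k-1)C_S$. If $M$ is a function of $(\tilde X,G)$, then
$$T(\tilde X|G)-T(\tilde X|G,M)=\sum_{C\in\mathcal P^*}I(M\wedge\tilde Z_C|G)-H(M|G).$$
When $M$ is a broadcast and $G$ is the earlier discussion, the sender's term equals $H(M|G)$, so the difference is non-negative. When $M=K_1$ and $G=F$, Fano's inequality and secrecy show that $H(M|G)$ and every term of the sum equal $nC_S+o(n)$. Consequently
$$T(X^n|L)\le T(\tilde X|L)=o(n).$$

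Theorem 5.1 now gives, for every $\epsilon>0$,
$$\log|\mathcal F|+\log|\mathcal K|\ge I(L\wedge X^n)\ge n\big(H(Z_V)-\Delta(X)-\epsilon\big)-o(n).$$
This proves the first inequality in (4.3). The second holds because $H(X|W)$ is at most the logarithm of the size of the largest line. ∎

### 2. Proof of Proposition 4.2

Let $r$ be optimal in (3.1). Put $V'=V\setminus\{j\}$ and $r_j'=r_j-H(Z_j|Z_{V'})\ge0$.

Each $i\in V'$ broadcasts a random bin index of $Z_i^n$ at rate $r_i+\epsilon$. By the constraints for $B\subseteq V'$, user $j$ can decode $Z_{V'}^n$. User $j$ then broadcasts a random bin index of $Z_{V'}^n$ at rate $r_j'+\epsilon$.

Consider the joint typicality decoder for $Z_{V'}^n$ at a user $i\in V'$. A false candidate differs from the truth in exactly the components of some non-empty $B\subseteq V'\setminus\{i\}$. It must match the indices sent by $B\cup\{j\}$. The constraint for $B\cup\{j\}$ gives
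$$r(B)+r_j'\ge H(Z_{B\cup\{j\}}|Z_{V'\setminus B})-H(Z_j|Z_{V'})=H(Z_B|Z_{V'\setminus B}),$$
so the error probability vanishes by the union bound.

All users thus recover $Z_{V'}^n$ at discussion rate $R=R_{CO}-H(Z_j|Z_{V'})+m\epsilon$. Privacy amplification gives a key of any rate below $H(Z_{V'})-R=C_S-m\epsilon$. Let $\epsilon\to0$ slowly with $n$. ∎

### 3. Proof of Proposition 4.3

Let $d(C)$ be the divergence, in nats, of the distribution of $Z_C$ from the uniform distribution. Put $\tau(C)=d(C)-\sum_{i\in C}d(\{i\})$. The numerator in (4.1) is $\tau(V)-\sum_{C\in\mathcal P}\tau(C)$ nats, and $\sum_{C\in\mathcal P}(|C|-1)=m-|\mathcal P|$. So the singleton partition is optimal provided that
$$\tau(C)\le\frac{|C|-1}{m-1}\,\tau(V)\qquad\text{whenever }2\le|C|<m.\tag{A.1}$$

Represent $P$ by normalized i.i.d. standard exponential variables. For $|C|\le2m/3$, each probability of $Z_C$ is proportional to a sum of at least $q^{m/3}$ of them. By Chernoff's bound and a union bound, $d(C)\le m^{-2}$ for all such $C$ with probability tending to one.

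Let $\gamma$ be Euler's constant. The average $\xi$ of $a$ independent standard exponentials satisfies
$$\mathbb E[\xi\ln\xi]=\sum_{l=1}^a\frac1l-\ln a-\gamma<\frac1{2a}.$$
By Chebyshev's inequality, $d(V)$ and each $d(V\setminus\{i\})$ converge in probability to these values for $a=1$ and $a=q$ respectively. Any fixed deviation has probability $O(q^{-m})$.

Hence, with probability tending to one, $\tau(V)>0.42$ and $\tau(C)\le d(C)\le1/4$ for every $C\subsetneq V$. Since $\frac23\cdot0.42>\frac14$, (A.1) also holds for $|C|>2m/3$ when $m$ is large.

Finally, $H(Z_1|Z_{V\setminus\{1\}})\ge\log q-d(V)\log e$ and $(1-\gamma)\log e<0.61$. Apply Proposition 4.1 and (4.4). ∎

### 4. Proof of Proposition 4.4

For an exchangeable source, uniqueness makes $\mathcal P^*$ invariant under all permutations, so it is the partition into singletons. To check non-resonance, take $i,j,g$ as in Definition 4.2. Such a $g$ is orthogonal to every function that omits $z_i$ or omits $z_j$.

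For (ii), this gives $\sum_zg(z)\ln P(z)=J_{ij}\sum_zg(z)z_iz_j$, which implies (4.2).

For (i), each $P(z)$ is a polynomial in $\theta$ with rational coefficients. If $\prod_zP(z)^{g(z)}=1$ at a transcendental $\theta$, it therefore holds for all $\theta\in(0,1)$. With $e^{2\beta}=(1-\theta)/\theta$ and $s(z)=2\sum_lz_l-m$, we have $P(z)\propto\cosh(\beta s(z))$. Thus
$$\sum_zg(z)\ln\cosh(\beta s(z))=0\qquad\text{for all real }\beta.$$
The coefficient of $\beta^2$ gives $0=\sum_zg(z)s(z)^2=8\sum_zg(z)z_iz_j$, which proves (4.2).

In both cases (4.4) gives $R_{CO}-R_S\le1$. In Example 2.1 we also have $H(Z_V)=mh(\theta)+I(X\wedge Z_V)$ and
$$0\le C_S\le I(Z_1\wedge Z_{V\setminus\{1\}})\le I(X\wedge Z_V)\le1.$$
Hence $mh(\theta)\le R_{CO}\le mh(\theta)+1$, and (i) follows. ∎

## Appendix B: Proofs for Section V

### 1. Proof of Lemma 5.1

There are finitely many pairs, so we may fix $i\ne j$. Let $\mathcal E\subseteq\mathbb R^{\mathcal X}$ be the span of $\ln P$, the functions that omit $x_i$, and the functions that omit $x_j$.

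Kronecker's theorem states that $f$ lies in the closure of $\mathcal E+2\pi\mathbb Z^{\mathcal X}$ if and only if $\sum_xg(x)f(x)\in2\pi\mathbb Z$ for every integer-valued $g$ orthogonal to $\mathcal E$. By (4.2), the function $f(x)=2\pi x_ix_j/p$ has this property. So there is a real $\tau$ for which
$$P(x)^{\mathrm i\tau}=\omega^{x_ix_j}\,\alpha(x)\,\alpha'(x)\Big(1+\sum_{y\in\mathcal X}e_y\mathbf 1\{x=y\}\Big),\qquad\sum_y|e_y|<2^\delta-1.\tag{B.1}$$
Here $|\alpha|=|\alpha'|=1$, $\alpha$ omits $x_j$, and $\alpha'$ omits $x_i$. By continuity, such a representation exists for all $\tau$ in an open interval $\mathcal I$ that depends only on $P,p,\delta$ and the pair $i,j$.

Consider the entire function
$$\phi(\zeta):=\mathbb E_\nu\big[(\mu/\nu)^\zeta\big].$$
Hölder's inequality gives $|\phi|\le1$ on the strip $0\le\operatorname{Re}\zeta\le1$. Jensen's inequality gives
$$\phi(1/2)=\mathbb E_\mu\sqrt{\nu/\mu}\ \ge\ 2^{-D(\mu\|\nu)/2}.$$

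For $\tau\in\mathcal I$, substitute (B.1) for each of the $n$ samples in $\phi(\mathrm i\tau)$ and expand. The absolute values of the resulting coefficients sum to at most $2^{\delta n}$. In each term, condition on all sequences other than $x_i^n$ and $x_j^n$. What remains is the expectation under $\nu_i\times\nu_j$ of $v(x_i^n)v'(x_j^n)\omega^{\langle x_i^n,x_j^n\rangle}$, for some $|v|,|v'|\le1$. Therefore
$$|\phi(\mathrm i\tau)|\le2^{\delta n}\operatorname{disc}(\nu_i,\nu_j)\qquad\forall\tau\in\mathcal I.$$

Let $\varpi>0$ be the harmonic measure of the boundary segment $\mathrm i\mathcal I$ in the strip, seen from the point $1/2$. The two-constants theorem yields
$$2^{-D(\mu\|\nu)/2}\le\phi(1/2)\le\big(2^{\delta n}\operatorname{disc}(\nu_i,\nu_j)\big)^{\varpi}.$$
Take $c_2=1/(2\varpi)$. ∎

### 2. Proof of Lemma 5.2

*Part (i).* We use an affine version of the density-restoring partition of [15]. Let $\mu'$ be the distribution of $Y$ conditioned on the points not yet removed. Choose an affine subspace $\mathcal A$ maximizing $\mu'(\mathcal A)|\mathcal A|^{-\eta}$, remove its points, and repeat until no mass remains.

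Maximality shows that $\mu'(\cdot|\mathcal A)$ is $\eta$-spread in $\mathcal A$. Comparison with the whole space shows that $\mu'(\mathcal A)\ge p^{-\eta n}$. Let $M$ be the step at which $Y$ is removed. Then $\mathbb EM\le p^{\eta n}$, and so
$$H(M)\le\log(e\,\mathbb EM)\le\eta n\log p+2.$$

*Part (ii).* We cite two results for a non-empty set $\Lambda\subseteq\mathbb F_p^r$ and $\kappa\ge2$.

- *Balog–Szemerédi–Gowers* [16, Section 2.5]. If $\|1_\Lambda*1_\Lambda\|_2^2\ge|\Lambda|^3/\kappa$, then some $\Lambda'\subseteq\Lambda$ satisfies $|\Lambda'|\ge\kappa^{-O(1)}|\Lambda|$ and $|\Lambda'+\Lambda'|\le\kappa^{O(1)}|\Lambda'|$.
- *Polynomial Freiman–Ruzsa* [8, Theorem 1.1]. If $|\Lambda+\Lambda|\le\kappa|\Lambda|$, then $\Lambda$ is covered by $(2\kappa)^{O(p^3)}$ cosets of a subspace of size at most $|\Lambda|$.

Together they give a constant $c=c(p)$ such that, if $\|1_\Lambda*1_\Lambda\|_2^2\ge|\Lambda|^3/\kappa$, some affine subspace $\mathcal B$ satisfies
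$$|\mathcal B|\le|\Lambda|,\qquad|\Lambda\cap\mathcal B|\ge\kappa^{-c}|\Lambda|.\tag{B.2}$$

*Reduction.* Let $r=\operatorname{rk}(E,E')$. Translations do not change the discrepancy, so assume the two cosets are $E$ and $E'$. The inner product on $E\times E'$ equals $\langle\pi x,\pi'y\rangle$ for linear surjections $\pi,\pi'$ onto $\mathbb F_p^r$. The images of $\nu,\nu'$ are $\eta$-spread in $\mathbb F_p^r$. Replacing $v,v'$ by their conditional expectations shows that the discrepancy of the images is no smaller. We may therefore assume that $\nu,\nu'$ are $\eta$-spread in $\mathbb F_p^r$.

*Flattening.* This step follows the pattern of [17]. Put $c'=2+(12c+4)/\eta$ and $Q=p^{r/(4c')}$. We may assume $Q\ge64$, since bounded $r$ is absorbed into $c_1$. Let $s=\|\nu\|_2^2$. We claim that
$$\|\nu*\nu\|_2^2\le s/Q\qquad\text{or}\qquad s\le p^{-3r/4}.\tag{B.3}$$

Suppose the first alternative fails, so that $\|\nu*\nu\|_2\ge8\sqrt s/Q$. Let $\Lambda=\{x\mid s/Q^2\le\nu(x)\le Qs\}$. Split $\nu=\nu_-+\nu_\Lambda+\nu_+$ according to whether $\nu(x)$ is below, inside or above this range. Then $\|\nu_+\|_1\le1/Q$ and $\|\nu_-\|_2\le\sqrt s/Q$, so Young's inequality gives $\|\nu_\pm*\nu\|_2\le\sqrt s/Q$.

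Pointwise, $\nu*\nu\le\nu_\Lambda*\nu_\Lambda+2(\nu_-+\nu_+)*\nu$. It follows that
$$\sqrt s/Q\le\|\nu_\Lambda*\nu_\Lambda\|_2\le\nu(\Lambda)\sqrt s.$$
Hence $1/(Q^2s)\le|\Lambda|\le Q^2/s$, and
$$\|1_\Lambda*1_\Lambda\|_2^2\ge(Qs)^{-4}\,s/Q^2\ge Q^{-12}|\Lambda|^3.$$

By (B.2), some affine subspace $\mathcal B$ has $|\mathcal B|\le Q^2/s$ and $\nu(\mathcal B)\ge Q^{-12c-4}$. Spreadness forces $|\mathcal B|\ge p^rQ^{-(12c+4)/\eta}$. Thus $s\le Q^{c'}p^{-r}=p^{-3r/4}$, proving (B.3).

Convolution with a distribution preserves spreadness and does not increase the $\ell^2$ norm. Apply (B.3) $\lceil3c'\rceil$ times. With $N=2^{\lceil3c'\rceil}$, we obtain $\|\nu^{*N}\|_2^2\le p^{-3r/4}$, and likewise for $\nu'$.

*Amplification.* As in [18], let $Y\sim\nu$ and $Y'\sim\nu'$ be independent. Jensen's inequality gives
$$\big|\mathbb E\,v(Y)v'(Y')\omega^{\langle Y,Y'\rangle}\big|^N\le\mathbb E_{Y'}\big|\mathbb E_Yv(Y)\omega^{\langle Y,Y'\rangle}\big|^N\le\operatorname{disc}(\nu^{*N},\nu').$$
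For the last step, expand the power using $N$ independent copies of $Y$ and condition on their sum. Repeating this in the other argument, and then using Parseval's identity,
$$\operatorname{disc}(\nu,\nu')^{N^2}\le\operatorname{disc}(\nu^{*N},\nu'^{*N})\le p^{r/2}\|\nu^{*N}\|_2\|\nu'^{*N}\|_2\le p^{-r/4}.$$
Taking logarithms proves (ii). ∎

### 3. Proof of Lemma 5.3

Let $u$ be a large integer. Put $N=u^4$, $s=\lceil u\log b\rceil$ and $Q=bN2^{u^3}$, and choose a prime $p\ge Q^2$. Write $r_{ij}=\operatorname{rk}(E_i,E_j)$.

Let $\mathbf Y_1,\dots,\mathbf Y_k$ be independent $N\times n$ matrices, where the rows of $\mathbf Y_i$ are independent copies of $Y_i$. Independently, draw row vectors $\gamma_1,\dots,\gamma_s$ uniformly from $\{0,\dots,2^{u^3}-1\}^N$. All entropies below are conditioned on these vectors. Over the integers, define
$$G_{ia}=\gamma_a\mathbf Y_i\in\{0,\dots,Q-1\}^n,\qquad\Sigma_a=\sum_iG_{ia}.$$

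*Step 1: the sum almost determines its terms.* We claim that
$$H(G_{ia}|\Sigma_a)\le2n+\sum_{j\ne i}r_{ij}\log p.\tag{B.4}$$

For fixed $\gamma_a$, each $G_{ja}$ lies modulo $p$ in a fixed coset of $E_j$. The subspace $E_i'=E_i\cap\bigcap_{j\ne i}E_j^\perp$ has codimension at most $\sum_{j\ne i}r_{ij}$ in $E_i$. It therefore suffices to show that $G_{ia}$ has at most $4^n$ possible values once $\Sigma_a$ and the coset of $E_i'$ containing $G_{ia}$ are fixed.

Take two outcomes that agree on these data, and let $d_j$ be the difference of their values of $G_{ja}$. Then $\sum_jd_j=0$, and so
$$\|d_i\|^2=-\sum_{j\ne i}\langle d_i,d_j\rangle\equiv0\pmod p.$$
Also $\|d_i\|^2\le nQ^2\le np$. Thus distinct possible values have squared distance in $\{p,2p,\dots,np\}$.

We now use the standard polynomial bound for sets with few distances [19]. To each possible value $y$, attach the real polynomial $\prod_{l=1}^n(\|x-y\|^2-lp)$. It vanishes at every possible value except $y$, so these polynomials are linearly independent. Each has degree at most $n$ in the $n+1$ quantities $x_1,\dots,x_n,\|x\|^2$. Their number is therefore at most $\binom{2n+1}{n}\le4^n$, which proves (B.4).

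*Step 2: each position is determined after enough stages.* Let $h_t=\max_iH(Y_{it})$ and $a_t=\lceil uh_t\rceil\le s$. Let $\mathbf y$ be column $t$ of $\mathbf Y_i$, with distribution $\rho$. Two distinct columns have the same product with $\gamma_a$ with probability at most $2^{-u^3}$. By Jensen's inequality and $a_tu^3\ge NH(Y_{it})$,
$$\begin{aligned}H(\mathbf y\mid\gamma_1\mathbf y,\dots,\gamma_{a_t}\mathbf y)&\le\mathbb E\log\Big(1+\frac{2^{-a_tu^3}}{\rho(\mathbf y)}\Big)\\&\le1+\mathbb E\Big|\log\frac1{\rho(\mathbf y)}-NH(Y_{it})\Big|\ \le\ 1+\sigma u^2.\end{aligned}\tag{B.5}$$
Here $\sigma^2<\infty$ is the largest variance of the self-information of a variable with $b$ values.

*Step 3: counting.* Let $G_{<a}$ collect all $G_{ia'}$ with $a'<a$, and let $G$ collect all of them. The chain rule gives
$$N\sum_iH(Y_i)\le\sum_{a=1}^s\Big[\sum_tH(\Sigma_{at}|G_{<a})+\sum_iH(G_{ia}|\Sigma_a)\Big]+H(\mathbf Y_1,\dots,\mathbf Y_k|G).$$

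For $a\le a_t$, we have $H(\Sigma_{at}|G_{<a})\le\log(kQ)=u^3+O(\log u)$. For $a>a_t$, the same entropy is at most $k(1+\sigma u^2)$ by (B.5). The final term is at most $nk(1+\sigma u^2)$, again by (B.5). Together with (B.4), these bounds give
$$u^4\sum_iH(Y_i)\le u^4\sum_th_t+O(u^3)\,n+s\log p\sum_{i\ne j}r_{ij},$$
where the implied constant depends only on $k$ and $b$. Divide by $u^4$ and choose $u$ large enough. ∎

### 4. Proof of Theorem 5.1

Assume $\epsilon<1$, and let all labels be smaller than $b$. Choose the constants in the following order, independently of $n$ and $L$:

1. $p$ and $c_0$ from Lemma 5.3;
2. $\eta=\epsilon/\log p$, and $c_1$ from Lemma 5.2;
3. $\delta=\epsilon/(k^2c_0c_1)$, and $c_2$ from Lemma 5.1.

Write $\Theta=T(X^n|L)$.

*Step 1: refining $L$.* Let $\mu_\ell$ be the distribution of $X^n$ given $L=\ell$, and let $\mu_{\ell,i}$ be its marginals. Apply Lemma 5.2(i) to each $\mu_{\ell,i}$, $i\in[k]$. This gives functions $M_i$ of $(L,X_i^n)$. For $L'=(L,M_1,\dots,M_k)$,
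$$H(L'|L)\le k(\epsilon n+2).\tag{B.6}$$

For a value $(\ell,m_1,\dots,m_k)$ of $L'$, let $\mu$ be the conditional distribution of $X^n$. Let $\nu_i=\mu_{\ell,i}(\cdot|M_i=m_i)$, which is $\eta$-spread in a coset of some subspace $E_i$. Let $\nu_0$ be the point mass $\mu_{\ell,0}$, and put $\nu=\nu_0\times\dots\times\nu_k$.

Total correlation is the smallest divergence from a product distribution. This fact and the chain rule for $D(\mu_\ell\|\prod_i\mu_{\ell,i})$ give
$$T(X^n|L')\le\mathbb E\,D(\mu\|\nu)\le\Theta,\tag{B.7}$$
where the expectation is over $L'$.

Since $L$ is rectangular and $P>0$, the distributions $\mu$ and $\nu$ have the same support and are related as in Lemma 5.1. Lemmas 5.1 and 5.2(ii), together with (B.7), therefore give
$$c_0\,\mathbb E\sum_{i\ne j}\operatorname{rk}(E_i,E_j)\le\epsilon n+k^2c_0c_1(1+c_2\Theta).\tag{B.8}$$

*Step 2: revealing a few samples.* This is the pinning argument of [20]. Write $X_{(t)}$ for the $t$-th sample of the whole tuple. Let $d=\lceil\epsilon n\rceil$. For any times $t_1,\dots,t_d$, the chain rule and data processing give
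$$\sum_{a=1}^dT\big(X_{(t_a)}\,\big|\,L',X_{(t_1)},\dots,X_{(t_{a-1})}\big)\le T(X^n|L')\le\Theta.$$
Average this over independent uniform times. There must be a fixed set of at most $d-1\le\epsilon n$ samples such that, if $L''$ consists of $L'$ and those samples, then
$$\sum_{t=1}^nT(X_{(t)}|L'')\le\Theta/\epsilon,\qquad H(L''|L')\le\epsilon n\log|\mathcal X|.\tag{B.9}$$

*Step 3: single-letterization.* Given $L''=\ell''$, each $X_i^n$ still lies in a coset of $E_i$. Lemma 5.3 and (B.8) give
$$H(X^n|L'')\le\sum_t\mathbb E_{\ell''}\max_iH(X_{it}|L''=\ell'')+2\epsilon n+k^2c_0c_1(1+c_2\Theta).\tag{B.10}$$

Let $W_t$ be the line through $X_{(t)}$ in a direction $i=i(L'',t)$ that attains the maximum. The mutual information between one coordinate and the rest is at most the total correlation. Hence
$$\begin{aligned}\mathbb E_{\ell''}\max_iH(X_{it}|L''=\ell'')&\le H(X_{(t)}|W_t,L'')+T(X_{(t)}|L'')\\&\le\Delta(X)+T(X_{(t)}|L'').\end{aligned}$$

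Combining this with (B.6), (B.9) and (B.10),
$$H(X^n|L)\le n\Delta(X)+(k+2+\log|\mathcal X|)\epsilon n+2k+\frac\Theta\epsilon+k^2c_0c_1(1+c_2\Theta).$$
Rescaling $\epsilon$ proves the theorem. ∎

### 5. Proof of Theorem 5.2

Take a capacity-achieving scheme and a subsequence along which $\log|\mathcal K|=nC_S+o(n)$. Under (5.1), [5, Lemmas D.1 and D.2] give
$$I(\tilde Z_B\wedge\tilde Z_{U\setminus B}\mid K,F,Z_D^n)=o(n)\qquad\text{whenever }\lambda(B)>0.$$

Choose $j\in A\setminus S$ and put $L=(F,K_j,Z_D^n)$. Every speaker belongs to $U\cup D$, so $L$ is rectangular for $X$. Data processing and Fano's inequality give $I(Z_B^n\wedge Z_{U\setminus B}^n|L)=o(n)$ for the same sets $B$.

Now refine the trivial partition of $U$ by these cuts, one at a time. After a cut $B$, the total correlation equals the mutual information across $B$ plus the total correlations on its two sides. Each of the latter is at most the total correlation before the cut. By induction, $T(X^n|L)=o(n)$.

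Theorem 5.1 then gives, for every $\epsilon>0$,
$$\log|\mathcal F|+\log|\mathcal K|\ge I(L\wedge Z_U^n|Z_D^n)\ge n\big(H(Z_U|Z_D)-\Delta(X)-\epsilon\big)-o(n).\qquad∎$$

## Appendix C: Proof of Theorem 6.1

Any $m-1$ users have independent uniform bits. The singleton partition is therefore the unique minimizer in (4.1), and
$$C_S(\theta)=\frac{1-h(\theta)}{m-1},\qquad R_{CO}(\theta)=m-mC_S(\theta).$$
It remains the unique minimizer on a neighbourhood of the source. There, (4.4) gives $R_{CO}-R_S\le1$ almost everywhere.

To obtain the saving, group the samples in pairs, as in von Neumann's procedure [21]. Let each user add its two bits in every pair modulo 2. These sums form a noisy parity source with parameter $\theta'=2\theta(1-\theta)$. Run the omniscience scheme on it and extract a key. All users now know which pairs consist of two samples of equal parity.

Given all the sums, the first samples of those pairs are i.i.d. noisy parity samples with parameter $\theta''=\theta^2/(1-\theta')$. With probability tending to one, at least $(1-\theta'-\epsilon)n/2$ of them are available. Run the omniscience scheme on that many and extract a second key. Apart from events of vanishing probability, the data of the two runs are independent, so the two keys are jointly secret.

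Expanding the entropy of two parity bits gives
$$2h(\theta)=h(\theta')+\theta'+(1-\theta')h(\theta'').$$
As $\epsilon\to0$, the key rate per pair therefore tends to
$$C_S(\theta')+(1-\theta')C_S(\theta'')=2C_S(\theta),$$
and the discussion rate per pair tends to
$$R_{CO}(\theta')+(1-\theta')R_{CO}(\theta'')=2R_{CO}(\theta)-m\theta'.$$
Hence $R_S\le R_{CO}-m\theta(1-\theta)$. Since $R_{CO}$ is continuous in the distribution, the discontinuity of $R_S$ follows. ∎
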